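# The Highly Adaptive Lasso Beyond Bounded Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The highly adaptive lasso (HAL) estimates a regression function faster than $n^{-1/4}$ in any dimension $d$, provided the function has finite variation norm. We determine how far this assumption can be weakened. The variation norm is the largest in a family of norms that extend univariate variation to $d$ variables. We show that the smallest, the Fréchet variation, already suffices: least squares over a Fréchet ball converges at rate $n^{-1/4-1/(8d+4)}$ for every covariate distribution, and this is the exact minimax rate. We then give a necessary and sufficient condition for HAL itself. Uniformly over covariate distributions, it improves on $n^{-1/4}$ by a power of $n$ exactly when the regression function has finite mixed $p$-variation for some $p<2$. Finally, we show that a causal effect can be estimated efficiently if the outcome regression and the inverse propensity score have finite $p$- and $q$-variation with $1/p+1/q>1/2$. Root-$n$ estimation is impossible if $1/p+1/q<1/2$.**

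## I. Introduction

Efficient estimators of a causal effect are built from estimators of two conditional means, and the usual theory asks that these converge faster than $n^{-1/4}$. Under local smoothness assumptions, this requires more than $d/2$ derivatives in dimension $d$. Benkeser and van der Laan [1] showed that a global assumption can be used instead. If the regression function $\psi_0$ has bounded variation norm, their highly adaptive lasso (HAL) converges at rate $n^{-1/4-1/(8d+8)}$, even if $\psi_0$ is discontinuous.

Later work improved this rate to $n^{-1/3}$ up to logarithms and showed that the exponent is optimal [2], [3]. The theory has been extended to densities and hazards [4] and to the objective function of XGBoost [5]. All of these results keep the assumption of finite variation norm. That assumption is stronger than it may appear. For a smooth function it bounds the integral of a derivative of order $d$, and it fails for a function as simple as $|x_1-x_2|^{3/4}$.

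In this work, we ask how much global smoothness is needed. We give three answers, none of which places any condition on the covariate distribution.

First, every notion of bounded variation that is built one coordinate at a time gives a rate faster than $n^{-1/4}$. The weakest such notion is due to Fréchet [6]. Its minimax rate is exactly $n^{-1/4-1/(8d+4)}$, with no logarithmic factor. This is faster than the rate in [1], over a much larger class.

Second, at each individual function with variation index $p>1$, the worst-case rate exponent of HAL is $1/(2+p)$. This identifies the functions at which HAL beats $n^{-1/4}$. It also shows that cross-validated HAL attains the Fréchet rate up to logarithms.

Third, efficient estimation of a causal effect remains possible well past the $n^{-1/4}$ barrier. When both nuisance functions have index $p$, the threshold is $p=4$ in every dimension. One pass of stochastic gradient descent reaches it.

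Several of our tools are classical. The inequalities we use for Fréchet variation are due to Littlewood [7] and Bohnenblust and Hille [8]; see Blei [9]. Mixed $p$-variation is studied in [10]. In one dimension, Dudley [11] proved that $p$-variation balls are Donsker for $p<2$, and Bergh and Peetre [12] related $p$-variation to approximation by functions of bounded variation. Eskenazis and Ivanisvili [13] combined the Bohnenblust–Hille inequality with thresholding to learn Boolean polynomials. Describing all functions at which an estimator attains a given rate is the maxiset approach of [14].

For causal effects under Hölder smoothness $s_1,s_2$, the threshold $s_1+s_2=d/2$ is due to Robins et al. [15]. Higher-order influence functions attain it when the covariate density is bounded above and below [16]. Our estimator uses the double sample splitting of Newey and Robins [17] and averaged stochastic gradient descent as in [18].

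Section II defines the norms and gives two lemmas. Section III treats Fréchet variation, and Section IV treats HAL. Section V gives examples, Section VI considers causal effects, and Section VII concludes.

## II. Theoretical Framework

### A. Notions of multivariate variation

We observe $n$ independent copies of $(X,Y)\sim P_0$, with $X\in[0,1]^d$ and $|Y|\le1$. Let $\psi_0(x)=E_{P_0}(Y\mid X=x)$. We write $\|\cdot\|_{P_0}$ for the $L_2(P_0)$ norm and $\|\cdot\|_n$ for its empirical version. The constants $C,c>0$ depend only on $d$ unless we say otherwise.

We extend each function $\psi$ to $(\{-1\}\cup[0,1])^d$ by setting it to zero when some coordinate equals $-1$. The increment $\psi(R)$ over a box $R=\prod_j(y_j,z_j]$ is the alternating sum of $\psi$ over the corners of $R$, with a plus sign at $z$. Increments are additive, and $\psi(x)=\psi(\prod_j(-1,x_j])$.

A *grid* consists of a finite nondecreasing sequence, starting at $-1$, in each coordinate. Its *cells* $R_i$, $i=(i_1,\dots,i_d)$, are the products of intervals between consecutive points. For $1\le p<\infty$, define the mixed $p$-variation and the Fréchet variation by

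$$\|\psi\|_{(p)}=\sup\Big(\sum_i|\psi(R_i)|^p\Big)^{1/p},\qquad \|\psi\|_F=\sup\Big|\sum_i\epsilon_{1,i_1}\cdots\epsilon_{d,i_d}\,\psi(R_i)\Big| .$$

The suprema are over all grids and all $\epsilon_{j,k}\in[-1,1]$. Both norms dominate the supremum norm. The variation norm of [1] is $\|\psi\|_v=\|\psi\|_{(1)}$.

The norms $\|\cdot\|_F$ and $\|\cdot\|_v$ are the injective and projective tensor norms, and they are extreme in the following standard sense. Consider any norm on right-continuous step functions such that

(A1) the constant function $1$ has norm one, and

(A2) a linear map that does not increase univariate variation does not increase the norm when applied in any one coordinate.

Both of our norms have these properties, and every such norm satisfies $\|\psi\|_F\le\|\psi\|\le\|\psi\|_v$. For the first inequality, apply in coordinate $j$ the map sending $f$ to the constant $\sum_k\epsilon_{j,k}f(I_k)$, where the $I_k$ are the grid intervals. For the second, the maps $f\mapsto f(1)I(\cdot\ge u_j)$ show that each indicator $I(x\ge u)$ has norm at most one. A step function is a combination of these indicators whose absolute coefficients sum to $\|\psi\|_v$.

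We use two classical inequalities [7]–[9]. For every grid and coordinate $j$,

$$\sum_{i_j}\Big(\sum_{i_{-j}}\psi(R_i)^2\Big)^{1/2}\le C\|\psi\|_F, \tag{1}$$

where $i_{-j}$ denotes the other indices. This follows by taking random signs in the other coordinates and applying Khintchine's inequality in each. The Bohnenblust–Hille inequality states that

$$\|\psi\|_{(2d/(d+1))}\le C\|\psi\|_F. \tag{2}$$

Let $\mathbf\Psi_M$ and $\mathbf F_M$ be the classes of right-continuous functions with $\|\psi\|_v\le M$ and $\|\psi\|_F\le M$, respectively. Composition with coordinatewise nondecreasing maps increases neither norm. Hence both classes are pointwise limits of countable subclasses, and a least squares estimator exists among the step functions on the grid of observed coordinates.

### B. A dyadic representation

Fix points $x_1,\dots,x_N$ and let $L=\lceil\log_2(N+1)\rceil$, so that $N<2^L\le2N$. Let $u_{j,1}\le\dots\le u_{j,N}$ be their sorted $j$-th coordinates. Put $u_{j,0}=-1$, and $u_{j,k}=u_{j,N}$ for $k>N$. For $k\in\{0,\dots,N\}^d$, write $u_k=(u_{1,k_1},\dots,u_{d,k_d})$.

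For each *shape* $\ell\in\{1,\dots,L\}^d$ and each $i$ with $0\le i_j<2^{\ell_j-1}$, set $h_j=2^{L-\ell_j}$ and define

$$\phi_{\ell,i}(k)=\prod_jI\big(\lfloor k_j/h_j\rfloor=2i_j+1\big),\qquad c_{\ell,i}=\psi\Big(\prod_j\big(u_{j,2i_jh_j},\,u_{j,(2i_j+1)h_j}\big]\Big).$$

Splitting each interval $(0,k_j]$ according to the binary digits of $k_j$ gives

$$\psi(u_k)=\sum_\ell\sum_ic_{\ell,i}\,\phi_{\ell,i}(k). \tag{3}$$

For a fixed shape, the basis functions have disjoint supports, and the nonzero coefficients are increments over distinct cells of one grid.

For any $x$, let $k_j(x)$ count the points whose $j$-th coordinate is at most that of $x$, and put $\lfloor x\rfloor=u_{k(x)}$. Then $\lfloor x\rfloor=x$ at each of the $N$ points. We write $\phi_{\ell,i}(x)$ for $\phi_{\ell,i}(k(x))$. This is the indicator of a box, and it has variation norm at most $2^d$.

*Lemma 1:* Suppose $\|\psi\|_{(p)}\le V$ and $t>0$. Let $g(x)$ be the sum of those terms $c_{\ell,i}\phi_{\ell,i}(x)$ with $|c_{\ell,i}|>Vt$.

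(a) We have $|g(x)-\psi(\lfloor x\rfloor)|\le L^dVt$. For $1\le r\le p$, the retained coefficients satisfy $\sum|c_{\ell,i}|^r\le L^dV^rt^{r-p}$. In particular, $\|g\|_v\le(2L)^dVt^{1-p}$.

(b) If the $N$ points are independent copies of $X$, then
$$E\|\psi-\psi(\lfloor\cdot\rfloor)\|_{P_0}\le CL^dVN^{-1/\max(p,2)}.$$

*Proof:* Each shape contributes at most one term at $x$, and satisfies $\sum_i|c_{\ell,i}|^p\le V^p$. This gives (a).

For (b) we may assume $p\ge2$, because $\|\psi\|_{(p)}$ is nonincreasing in $p$. Take $N+1$ independent points, and let $X_i^-$ be $X_i$ rounded down using the other $N$. By exchangeability,

$$E\int|\psi(x)-\psi(\lfloor x\rfloor)|^p\,dP_0=\frac1{N+1}E\sum_i|\psi(X_i)-\psi(X_i^-)|^p .$$

Pass from $X_i^-$ to $X_i$ one coordinate at a time. The $j$-th difference is the increment over a box whose $j$-th side is $(X_{ij}^-,X_{ij}]$ and whose other sides start at $-1$. The nonempty $j$-th sides are disjoint for different $i$.

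Split the other sides as in (3), using all $N+1$ points. For each of at most $(L+1)^{d-1}$ choices of levels, we obtain at most one box for each $i$, and these boxes are distinct cells of one grid. By Minkowski's inequality, the sum over $i$ is at most $\{d(L+1)^{d-1}V\}^p$. Jensen's inequality gives (b). □

### C. Minimum loss-based estimators

For a class $\mathbf\Psi$, points $x_1,\dots,x_N$ and independent standard normal variables $\xi_i$, define

$$G(\mathbf\Psi,\delta)=E\sup\Big\{N^{-1/2}\sum_i\xi_i\psi(x_i):\psi\in\mathbf\Psi,\ \|\psi\|_N\le\delta\Big\}.$$

Suppose each $\psi\in\mathbf\Psi$, viewed as a vector in $\mathbb R^N$, is written as $\psi'+\psi''$ with $\psi'$ in a fixed subspace $\mathcal S$. Then

$$G(\mathbf\Psi,\delta)\le\delta\sqrt{\dim\mathcal S}+E\sup_\psi N^{-1/2}\sum_i\xi_i\psi''_i . \tag{4}$$

Indeed, if $\Pi$ is the projection onto $\mathcal S$, then $\xi^\top\psi=(\Pi\xi)^\top\psi+(\xi-\Pi\xi)^\top\psi''$. By Jensen's inequality, adding the independent vector $\Pi\xi$ back into the last term can only increase its expected supremum.

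*Lemma 2:* Let $\mathbf\Psi$ be $\mathbf\Psi_M$ or $\mathbf F_M$, and let $1\le\gamma<2$. Suppose $G(\mathbf\Psi,\delta)\le H\delta^{1-\gamma/2}$ for all $\delta>0$ and all configurations of at most $2n$ points. On these configurations, the covering numbers satisfy

$$\log\mathcal N(\varepsilon,\mathbf\Psi,\|\cdot\|_N)\le CH^2\varepsilon^{-\gamma}.$$

Moreover, any least squares estimator over $\mathbf\Psi$, truncated to $[-1,1]$, has expected $L_2(P_0)$ error at most

$$C\Big\{\inf_{g\in\mathbf\Psi}\|g-\psi_0\|_{P_0}+(H^2/n)^{1/(2+\gamma)}+n^{-1/2}\Big\}.$$

*Proof:* The class is convex and symmetric, so $\mathbf\Psi-\mathbf\Psi=2\mathbf\Psi$. By Sudakov's inequality [19], the part of $\mathbf\Psi$ within $2\varepsilon$ of any member can be covered by $\exp(CH^2\varepsilon^{-\gamma})$ balls of radius $\varepsilon$ centered in $\mathbf\Psi$. Multiplying these bounds at the scales $\varepsilon,2\varepsilon,4\varepsilon,\dots$ proves the first claim.

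Let $f$ and $f^*$ be the empirical projections of $Y$ and $\psi_0$ onto $\mathbf\Psi$, and put $e=Y-\psi_0(X)$. Convexity gives $\|f-f^*\|_n^2\le\langle e,f-f^*\rangle_n$. Let $\delta=(H^2/n)^{1/(2+\gamma)}$, and let $Z$ be the supremum of $\langle e,h\rangle_n$ over $h\in\mathbf\Psi$ with $\|h\|_n\le\delta$. Rescaling $(f-f^*)/2$ shows that $\|f-f^*\|_n\le2\delta+Z/\delta$.

Symmetrization, contraction and comparison with Gaussian variables [19] give $EZ\le CH\delta^{1-\gamma/2}n^{-1/2}=C\delta^2$. Also, $E\|f^*-\psi_0\|_n\le\inf_g\|g-\psi_0\|_{P_0}$. This proves the bound in the empirical norm, and truncation only reduces the error.

Finally, Theorem 11.2 of [20] states that, for a class of functions $h$ bounded by $2$,

$$P\Big\{\sup_h(\|h\|_{P_0}-2\|h\|_n)>\varepsilon\Big\}\le3\,E\mathcal N(c\varepsilon)\,e^{-cn\varepsilon^2},$$

where the covering number is taken on $2n$ observations. We apply this to the truncated members of $\mathbf\Psi$ minus $\psi_0$, use the first claim, and integrate over $\varepsilon\ge C\delta$. □

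## III. Estimation under Bounded Fréchet Variation

Let $\psi^F_{n,M}$ be a least squares estimator over $\mathbf F_M$, truncated to $[-1,1]$.

*Theorem 1:* Let $d\ge2$ and $M\ge1$, and put

$$r_n=M^{d/(2d+1)}\,n^{-1/4-1/(8d+4)}.$$

(a) For every $P_0$ with $\psi_0\in\mathbf F_M$, we have $E\|\psi^F_{n,M}-\psi_0\|_{P_0}\le Cr_n$.

(b) For every finitely supported probability measure $Q$, we have $\log\mathcal N(\varepsilon,\mathbf F_M,L_2(Q))\le C(M/\varepsilon)^{2d/(d+1)}$. In particular, $\mathbf F_M$ is a Donsker class for every distribution.

(c) If $X$ is uniform and $Y\in\{-1,1\}$, then for all large $n$ every estimator $\hat\psi$ satisfies $\sup_{\psi_0\in\mathbf F_M}E\|\hat\psi-\psi_0\|_{P_0}\ge cr_n$.

*Proof:* We show that, for any number of points,

$$G(\mathbf F_1,\delta)\le C\delta^{1/(d+1)}. \tag{5}$$

By scaling, Lemma 2 then applies with $\gamma=2d/(d+1)$ and $H=CM^{d/(d+1)}$. This gives (a). It also gives the entropy bound in (b), since points may be repeated. The Donsker property follows from the uniform entropy criterion [21].

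It suffices to prove (5) for $\delta\le1$. Let $r\ge0$ be the largest integer with $\delta\le2^{-r(d+1)/2}$. Rank the points in each coordinate, breaking ties arbitrarily, and apply (3) with $k$ equal to the rank vector of each point. Let $w_{\ell,i}$ be the fraction of points at which $\phi_{\ell,i}=1$.

For a shape $\ell$, put $s=\max_j\ell_j$ and $e=\sum_j(s-\ell_j)$. The shape has at most $2^{ds-e}$ basis functions, and at most $(e+1)^d$ shapes share a given pair $(s,e)$. Call the shape *small* if $e\ge(d+1)(s-r)$, and *large* otherwise. The number of basis functions in small shapes is at most

$$2^{dr}+\sum_{s>r}\ \sum_{e\ge(d+1)(s-r)}(e+1)^d\,2^{ds-e}\le C2^{dr}.$$

Every large shape has $s>r$, and there are at most $C(s-r)^d$ large shapes with a given $s$.

Let $\mathcal S$ be spanned by the basis functions of the small shapes, together with those of the large shapes for which $s\le3r/2$ and $w_{\ell,i}>2^{-s}/s$. Each large shape adds at most $s2^s$ functions. The total added is therefore at most $Cr^{d+2}2^{3r/2}$, which is at most $C2^{dr}$ because $d\ge2$. Hence

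$$\delta\sqrt{\dim\mathcal S}\le C2^{-r/2}.$$

Now fix a large shape and a coordinate $j$ with $\ell_j=s$. By (1), the remaining basis functions of this shape contribute at most

$$C\,E\max_{i_j}\Big(\sum_{i_{-j}}w_{\ell,i}\,\zeta_i^2\Big)^{1/2} \tag{6}$$

to the last term of (4). Here the $\zeta_i$ are independent standard normal variables, because the supports are disjoint.

The ranks in coordinate $j$ are distinct, so $\sum_{i_{-j}}w_{\ell,i}\le2^{L-s}/N\le2^{1-s}$. Let $w^*$ be the largest remaining weight. Each of the at most $2^s$ square roots in (6) has mean at most $2^{(1-s)/2}$ and is $\sqrt{w^*}$-Lipschitz in $\zeta$. Gaussian concentration therefore bounds (6) by $C(2^{-s/2}+\sqrt{sw^*})$.

If $s\le3r/2$, then $sw^*\le2^{-s}$. Otherwise $s<3(s-r)$, and so $sw^*\le6(s-r)2^{-s}$. Summing over the large shapes gives

$$C\sum_{s>r}(s-r)^{d+1/2}\,2^{-s/2}\le C2^{-r/2}.$$

Since $2^{-r/2}\le C\delta^{1/(d+1)}$, this proves (5).

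For (c), divide the cube into $m^d$ equal subcubes $B_i$. For a sign array $\sigma$, let $\psi_\sigma=t\sum_i\sigma_iI_{B_i}$. The indicator of an interval has variation at most $2$, so

$$\|\psi_\sigma\|_F\le2^dt\max_{\epsilon}\Big|\sum_i\sigma_i\,\epsilon_{1,i_1}\cdots\epsilon_{d,i_d}\Big|,$$

where the maximum is over $2^{dm}$ choices of signs. By Hoeffding's inequality and a union bound, at least half of all arrays satisfy $\|\psi_\sigma\|_F\le Ctm^{(d+1)/2}$.

A Hamming ball of radius $m^d/4$ contains at most a fraction $e^{-m^d/8}$ of all arrays. We can therefore select $e^{m^d/8}/2$ of the good arrays whose functions are at least $t$ apart in $L_2$. The corresponding sample distributions have pairwise Kullback–Leibler divergences at most $Cnt^2$ when $t\le1/2$.

Take $m=\lfloor(nM^2)^{1/(2d+1)}\rfloor$ and $t=c(m^d/n)^{1/2}$. For small $c$, the selected functions lie in $\mathbf F_M$, and Fano's inequality bounds the risk below by a multiple of $t$. Since $t\ge cr_n$, this proves (c). □

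## IV. The Rate of the Highly Adaptive Lasso

The constraint $\|\psi\|_F\le M$ involves exponentially many linear inequalities, but we do not need to impose it. Let $\psi_{n,M}$ be a least squares estimator over $\mathbf\Psi_M$, truncated to $[-1,1]$. This is the estimator of Theorem 1 in [1]. It can be computed as a lasso with knots on the grid of observed coordinates [3].

Let $\psi_n$ be its cross-validated version. We fit the candidates $M=1,2,4,\dots$, up to $2n$, on half of the data, and keep the fit with the smallest squared error on the other half.

Define the *variation index* of a function by

$$p(\psi)=\inf\{p\ge1:\|\psi\|_{(p)}<\infty\}\in[1,\infty].$$

*Theorem 2:* (a) If $\|\psi_0\|_{(p)}\le V$ with $V\ge1$, then for every covariate distribution

$$E\|\psi_n-\psi_0\|_{P_0}\le CV(\log n)^d\,n^{-1/(2+p)}.$$

(b) Let $\psi_0$ be any Borel function with $|\psi_0|\le1/2$ and $p(\psi_0)>1$, and let $r>1/\{2+p(\psi_0)\}$. Along an infinite sequence of sample sizes, there are distributions $P_0$ with regression function $\psi_0$ such that, with probability tending to one,

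$$\|\psi_{n,M}-\psi_0\|_{P_0}\ge n^{-r}\quad\text{for all }M\text{ simultaneously}.$$

*Proof of (a):* In (4), let $\mathcal S$ be spanned by the basis functions supported on more than a fraction $w$ of the points. There are at most $L^d/w$ of them. For a member of $\mathbf\Psi_M$, the absolute coefficients of each shape sum to at most $M$, and at most $N$ basis functions of that shape are nonzero on the points. Thus

$$G(\mathbf\Psi_M,\delta)\le\delta(L^d/w)^{1/2}+CML^d(wL)^{1/2}.$$

The choice $w=\delta/(ML)$ shows that Lemma 2 applies with $\gamma=1$ and $H=C\sqrt M(\log n)^d$.

Apply Lemma 1 with $N=n$ and $t=n^{-1/(2+p)}$, choosing points for which the error in Lemma 1(b) is at most its mean. We obtain a function $g$ with

$$\|g-\psi_0\|_{P_0}\le CL^dVt,\qquad\|g\|_v\le M_0=(2L)^dVt^{1-p}.$$

If $M_0>n$, then $L^dVt\ge2^{-d}$ and the claim is trivial. Otherwise some candidate $M$ lies in $[M_0,2M_0]$. For this candidate $(H^2/n)^{1/3}\le CL^dVt$, so Lemma 2 gives the stated bound. By the hold-out oracle inequality [20, Theorem 7.1], the expected squared error of the selected fit, given the training half, is at most twice that of the best candidate plus $C\log n/n$.

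*Proof of (b):* We construct a design on which a small $M$ misses the increments of $\psi_0$ and a large $M$ fits the noise.

If $p(\psi_0)<\infty$, choose $1<p_1<p(\psi_0)<p_2$ and $0<\kappa<(p_1-1)/(p_2-1)$, with $p_1,p_2$ close together and $\kappa$ close to one. If $p(\psi_0)=\infty$, take $\kappa=0$ and $p_1$ large. In either case we can arrange that

$$p_1>5(1-\kappa),\qquad\frac{1+5(1-\kappa)/2}{2+p_1}<r. \tag{7}$$

There are arbitrarily small $t$ for which some grid has $N=\lceil t^{-p_1}\rceil$ cells with $|\psi_0(R)|\ge t$. Otherwise, summing over dyadic values of $t$ would show that $\|\psi_0\|_{(p)}<\infty$ for all $p>p_1$. We let $t\to0$ through such values, and put

$$n=\lceil N/t^2\rceil,\qquad J=\lceil t^{5(1-\kappa)}N\rceil.$$

Then $J\le N$, and $J\to\infty$ by (7).

With probability $1/2$, we draw $X$ by choosing one of the $N$ cells at random, and then one of its corners in $[0,1]^d$ at random. With probability $1/2$, we draw $X$ uniformly from $J$ further points $z_1,\dots,z_J$. The outcome takes values in $\{-1,1\}$.

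There is a function $g$ with $\|g\|_v\le Nt/8$ and $|g-\psi_0|\le t^\kappa$ at all support points. If $\kappa=0$, take $g=0$. Otherwise apply Lemma 1(a) to the support points with exponent $p_2$. This gives a variation norm of at most $t^{-\kappa(p_2-1)}$ times a power of $\log(1/t)$, which is $o(Nt)$.

Let $\bar y$ denote the sample mean of $Y$ at each support point. With probability tending to one, all empirical masses are within a factor of two of the true masses, and

$$\|\bar y-\psi_0\|_n\le t^\kappa,\qquad\frac1J\sum_k|\bar y(z_k)-\psi_0(z_k)|\ge c\sqrt{J/n}. \tag{8}$$

The statement about masses follows from Chernoff's bound, since there are at most $CN$ support points, each with expected count at least $ct^{-2}$. The first inequality follows from $E\|\bar y-\psi_0\|_n^2\le CN/n\le Ct^2$. The second follows from Chebyshev's inequality. Given the covariates, its terms are independent, with means at least $c\sqrt{J/n}$ and variances at most $CJ/n$.

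We work on this event. Let $f$ be any untruncated minimizer over $\mathbf\Psi_M$.

Suppose first that $M<Nt/4$. Then $|f(R)|<t/2$ on at least half of the $N$ cells. Each of these cells has a corner where $|f-\psi_0|\ge t/2^{d+1}$, and this remains true after truncation. The error is therefore at least $ct$.

Suppose next that $M\ge Nt/4$, and put $\rho=\bar y-f$. Let $B_k$ be a small half-open box containing $z_k$ and no other support point, and define

$$h=\frac M{2^{d+1}J}\sum_k\operatorname{sign}\{\rho(z_k)\}\,I_{B_k}.$$

Then $g+h\in\mathbf\Psi_M$. Since $f$ is the empirical projection of $\bar y$ onto $\mathbf\Psi_M$,

$$\langle\rho,h\rangle_n\le\langle\rho,f-g\rangle_n=\langle\rho,\bar y-g\rangle_n-\|\rho\|_n^2\le\tfrac14\|\bar y-g\|_n^2\le t^{2\kappa}.$$

It follows that

$$\frac1J\sum_k|\rho(z_k)|\le\frac{CJt^{2\kappa}}{Nt}\le Ct^{(1-\kappa)/2}\sqrt{J/n}.$$

Truncation does not increase $|f-\bar y|$. By (8), the error is therefore at least $c\sqrt{J/n}$.

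In both cases the error is at least $ct^{1+5(1-\kappa)/2}$, which exceeds $n^{-r}$ for small $t$ by (7). □

*Corollary 1:* Suppose $|\psi_0|\le1/2$. Cross-validated HAL has risk $O(n^{-1/4-\varepsilon})$ for some $\varepsilon>0$, uniformly over distributions with regression function $\psi_0$, if and only if $p(\psi_0)<2$.

By (2), Theorem 2(a) also shows that cross-validated HAL attains the rate $n^{-1/4-1/(8d+4)}$ on every Fréchet ball, up to a factor $(\log n)^d$.

## V. Illustration

We first consider $\psi(x)=|x_1-x_2|^\alpha$ with $0<\alpha<1$. A regular grid with $m$ intervals per axis has $m$ diagonal increments of size $2m^{-\alpha}$, so $p(\psi)\ge1/\alpha$. In the other direction, $\max(|x_1-x_2|,\varepsilon)^\alpha$ is within $\varepsilon^\alpha$ of $\psi$ and has variation norm $O(\varepsilon^{\alpha-1})$. Any grid therefore has $O(1/\varepsilon)$ increments larger than $8\varepsilon^\alpha$, and so $p(\psi)=1/\alpha$.

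Although the variation norm is infinite, the worst-case rate exponent of HAL at $\psi/2$ is exactly $\alpha/(2\alpha+1)$. This exceeds $1/4$ when $\alpha>1/2$. The same diagonal cells show that $I(x_1>x_2)$ has index $\infty$. At half of this function, HAL has no polynomial rate that is uniform over covariate distributions.

We next consider a function $\psi$ with Hölder smoothness $s\le d$. Smoothing at scale $\varepsilon\le1$ gives an approximation with uniform error $O(\varepsilon^s)$, whose derivatives of order at most $d$ are $O(\varepsilon^{s-d})$. For a cell of volume $|R|$, we thus have $|\psi(R)|=O(\varepsilon^s+\varepsilon^{s-d}|R|)$. Taking $\varepsilon^d=\min(|R|,1)$ gives $|\psi(R)|=O(|R|^{s/d})$, and hence $\|\psi\|_{(d/s)}<\infty$.

The classical rate $n^{-s/(2s+d)}$, the HAL rate $n^{-1/3}$ and the Fréchet rate are therefore all of the form $n^{-1/(2+p)}$. They correspond to $p=d/s$, $p=1$ and $p=2d/(d+1)$.

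## VI. Efficient Estimation of Causal Effects

We now observe $(X,A,Y)$, where $A$ is a binary treatment. Let

$$\pi(x)=P_0(A=1\mid X=x),\qquad a=1/\pi,\qquad b(x)=E_{P_0}(Y\mid A=1,X=x).$$

We estimate $\theta_0=E_{P_0}b(X)$. The average causal effect is a difference of two such parameters. The nonparametric efficient influence curve is $D(a,b)-\theta_0$, where

$$D(a,b)=Aa(X)\{Y-b(X)\}+b(X).$$

For $1\le p,q<\infty$, let $\mathcal M(p,q,V)$ contain all distributions with $\|b\|_{(p)}\le V$ and $\|a\|_{(q)}\le V$. The latter bound implies $\pi\ge1/V$.

Put $m=\lfloor n/\log n\rfloor$ and $\eta=(\log n)^{-2}$. We use the first $m$ observations to build the basis of Section II-B, and set $\Phi(x)=L^{-d/2}(\phi_{\ell,i}(x))_{\ell,i}$. This vector has Euclidean norm $|\Phi(x)|\le1$. On each of two further batches of size $m$, we run the recursion

$$\beta_0=0,\qquad\beta_{k+1}=\beta_k+\eta\{Z_k-A_k\beta_k^\top\Phi(X_k)\}\Phi(X_k),$$

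and return $m^{-1}\sum_{k<m}\beta_k^\top\Phi$. Taking $Z=AY$ on one batch gives $\hat b$, and taking $Z=1$ on the other gives $\hat a$. The estimator $\theta_n$ is the mean of $D(\hat a,\hat b)$ over the remaining $n-3m$ observations.

Each update changes at most $L^d$ coefficients. The procedure does not use $p$, $q$ or $V$.

*Theorem 3:* (a) If $1/p+1/q>1/2$, then uniformly over $\mathcal M(p,q,V)$,

$$\theta_n-\theta_0=(P_n-P_0)D(a,b)+o_P(n^{-1/2}).$$

(b) If $1/p+1/q<1/2$ and $V$ is large enough, no estimator is root-$n$ consistent uniformly over $\mathcal M(p,q,V)$.

*Proof:* Constants may now depend on $V$. For (a), we may replace $p,q$ by $\max(p,2),\max(q,2)$, which preserves the hypothesis. We condition on the first batch and take norms and inner products in $L_2(\nu)$, where $d\nu=\pi\,dP_0$.

Let $f$ be $a$ or $b$, and let $\hat f$ be its estimator. Define

$$B_f^2=\min_\beta\big\{\|f-\beta^\top\Phi\|^2+|\beta|^2/(\eta m)\big\}.$$

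Lemma 1 with $r=2$ and $t=n^{-1/p}$ gives $B_b=O_P\{n^{-1/p}(\log n)^{d+2}\}$. The same holds for $B_a$ with $q$ in place of $p$. In particular, $nB_a^2B_b^2=o_P(1)$.

*Bias.* Let $T$ be the integral operator with kernel $\Phi(x)^\top\Phi(x')$. Put $\Sigma=\int\Phi\Phi^\top d\nu$ and $K_i(x,x')=\Phi(x)^\top(I-\eta\Sigma)^i\Phi(x')$. Both $T$ and $\Sigma$ lie between $0$ and $I$, and $T(\beta^\top\Phi)=(\Sigma\beta)^\top\Phi$. Summing a geometric series gives

$$\eta\sum_{i\ge0}\|(I-\eta T)^i\beta^\top\Phi\|^2\le|\beta|^2,\qquad\text{so}\qquad\eta\sum_{i\ge0}\|K_i(x,\cdot)\|^2\le1. \tag{9}$$

The contraction $S_k=I-(I-\eta T)^k$ has kernel $\eta\sum_{i<k}K_i$. By (9) and the Cauchy–Schwarz inequality, $\|S_k(x,\cdot)\|^2\le\eta m$ for $k\le m$.

Put $e_k=\beta_k^\top\Phi-f$ and $\rho_k=Z_k-A_k\beta_k^\top\Phi(X_k)$. Since $E(Z\mid X)=\pi f$, the conditional mean of $e_{k+1}$ given the past is $(I-\eta T)e_k$. Hence $\mu_k=Ee_k=-(I-\eta T)^kf$.

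Write $f=(f-\beta^\top\Phi)+\beta^\top\Phi$ at the minimizer defining $B_f$. The preceding bounds give $|\mu_k|\le V+2|\beta|+\sqrt{\eta m}\,\|f-\beta^\top\Phi\|$, and

$$\sum_{k<m}\|\mu_k\|^2\le2mB_f^2,\qquad\sup_{k<m,\,x}\mu_k(x)^2\le C(1+nB_f^2). \tag{10}$$

*Pointwise second moments.* Let $U_k(x)=Ee_k(x)^2$. For any fixed $F\ge0$,

$$E\rho_j^2F(X_j)\le\int(C+2U_j)F\,d\nu. \tag{11}$$

The variable $e_k(x)-\mu_k(x)$ is the sum over $j<k$ of the martingale differences obtained by centering $\eta\rho_jK_{k-1-j}(X_j,x)$. Therefore $U\le\mu^2+\mathcal L(C+2U)$, where

$$(\mathcal Lv)_k(x)=\eta^2\sum_{j<k}\int K_{k-1-j}(x,x')^2\,v_j(x')\,d\nu(x').$$

By (9) and symmetry of the kernels, the positive operator $\mathcal L$ has norm at most $\eta$ on $L_\infty$, and also on $L_1$ of counting measure times $\nu$. For $\eta\le1/4$, iterating the inequality gives $U\le C\eta+z$, where $z=\sum_{i\ge0}(2\mathcal L)^i\mu^2$. By (10),

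$$\sum_{k<m}\int z_k\,d\nu\le4mB_f^2,\qquad\sup z\le C(1+nB_f^2).$$

Jensen's inequality and the independence of $\hat a$ and $\hat b$ now give

$$\begin{aligned}E\|\hat f-f\|^2&\le C(\eta+B_f^2),\\ E\|(\hat a-a)(\hat b-b)\|^2&\le C\eta(\eta+B_a^2)+C(1+nB_a^2)B_b^2.\end{aligned} \tag{12}$$

Both bounds are $o_P(1)$.

*The product term.* Write $\hat f-f=\bar\mu_f+\zeta_f$, where $\bar\mu_f=m^{-1}\sum_k\mu_k$ satisfies $\|\bar\mu_f\|^2\le2B_f^2$. The noise $\zeta_f$ is the sum of the martingale differences obtained by centering $m^{-1}\rho_jS_{m-1-j}(X_j,\cdot)$. If $h$ is independent of the batch used for $\hat f$, then (11) gives

$$E\langle\zeta_f,h\rangle^2\le\frac CmE\|h\|^2+\frac{CB_f^2}m\sup_{k\le m,\,x}E\langle S_k(x,\cdot),h\rangle^2. \tag{13}$$

In particular, for fixed $h$,

$$E\langle\hat f-f,h\rangle^2\le C(m^{-1}+B_f^2)\|h\|^2. \tag{14}$$

We bound $\langle\hat a-a,\bar\mu_b\rangle$ by (14). We bound $\langle\hat a-a,\zeta_b\rangle$ by (13) with $h=\hat a-a$, using (12) for the first term and (14) for the supremum. This yields

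$$E\langle\hat a-a,\hat b-b\rangle^2\le C\Big(\frac{\eta+B_a^2+B_b^2}m+B_a^2B_b^2\Big)=o_P(n^{-1}). \tag{15}$$

*Conclusion of (a).* We have

$$D(\hat a,\hat b)-D(a,b)=A(\hat a-a)(Y-b)+(1-Aa)(\hat b-b)-A(\hat a-a)(\hat b-b).$$

Its $P_0$-mean is $-\langle\hat a-a,\hat b-b\rangle$, which is $o_P(n^{-1/2})$ by (15). Its $L_2(P_0)$ norm is $o_P(1)$ by (12). By Chebyshev's inequality, its average over the last $n-3m$ observations is $o_P(n^{-1/2})$. Since $m=o(n)$, the average of $D(a,b)$ over these observations differs from $P_nD(a,b)$ by $o_P(n^{-1/2})$. All bounds are uniform over the model.

*Proof of (b).* We use the lower bound of [15, Section 3]. For a scalar covariate and a binary outcome, with $a$ and $b$ in Hölder balls of smoothness $s_1$ and $s_2$, no estimator of $\theta_0$ converges uniformly faster than $n^{-2(s_1+s_2)/(2s_1+2s_2+1)}$. A Hölder ball of smoothness $1/p$, in the first coordinate alone, is bounded in $\|\cdot\|_{(p)}$. We may therefore take $s_1=1/q$ and $s_2=1/p$, for which the exponent is smaller than $1/2$. □

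By Section V, Theorem 3(a) covers Hölder functions with $s_1+s_2>d/2$. It does so without requiring the covariates to have a density, and it also allows both nuisance functions to be discontinuous.

## VII. Conclusion

A finite variation norm is much more than is needed for a rate faster than $n^{-1/4}$ in every dimension. Every norm satisfying (A1) and (A2) gives such a rate, and the weakest gives exactly $n^{-1/4-1/(8d+4)}$. For HAL, the dividing line is variation index $2$. For efficient estimation of a causal effect with equally rough nuisance functions, it is index $4$. Neither number depends on the dimension.

Our results have some limits. The dimension is fixed, and our constants and powers of $\log n$ grow with it. Theorem 2 concerns the minimizer over the whole class $\mathbf\Psi_M$, which can differ from the lasso with knots only at the observed points [4]. Its lower bound uses covariate distributions that depend on $n$. Theorem 3 leaves open the boundary case $1/p+1/q=1/2$.
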